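\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dist}{\operatorname{dist}}

\title{Hardness of Multi-Agent Path Finding on Trees:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geft (ESA 2026) proved that Multi-Agent Path Finding is NP-hard on subdivided stars for total distance, makespan, and flowtime, both for labeled agents and for agents of two colors. He also proved hardness for total distance on trees of maximum degree~3, and for labeled and 2-colored Stack Rearrangement. We give a shorter proof of all these results. We arrange for every agent to cross one common vertex. The agents that make no detour then define an acyclic digraph, because two agents cannot pass each other on a path. This fact serves all three objectives and both kinds of tree, and it removes the need to convert the agents' motion back into stack operations. For labeled Stack Rearrangement, labeled distance, and labeled makespan, the proof also lowers the depth of the hard stacks and stars from 3 to~2.
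\end{abstract}

\section{Introduction}

In \emph{Multi-Agent Path Finding} (MAPF), agents placed on the vertices of a graph have to reach their targets without colliding. The usual costs are the total \emph{distance} traveled, the time of the last arrival (\emph{makespan}), and the sum of the arrival times (\emph{flowtime}). If the agents move one at a time and the moves are counted, we obtain \emph{Pebble Motion}. Agents may be \emph{labeled}, each with a target of its own, or \emph{colored}, in which case any target of the right color will do.

Whether a pebble motion instance has a solution can be decided in polynomial time~\cite{KMS,GH}. Optimization has long been known to be NP-hard on grids and on general graphs~\cite{RW,YL}. Trees took longer. Fioravantes et al.~\cite{F24,F25} proved hardness for makespan, while the complexity of optimal \emph{Pebble Motion on Trees} (PMT), raised by Auletta et al.~\cite{AMPP}, stayed open until 2026. Geft~\cite{Geft} then settled all three objectives, for labeled and for 2-colored agents, already on subdivided stars. Independently, Koyfman et al.~\cite{KASF} settled labeled distance and flowtime on trees. Bousquet et al.~\cite{BEMN} study a related problem on trees in which each token moves once.

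\paragraph{Stack Rearrangement.}
Geft's reductions pass through \emph{Stack Rearrangement} (SR), in which items are moved between the tops of bounded stacks. The problem is due to Han et al.~\cite{HSBY}, who noted that a family of stacks can be viewed as a subdivided star.

\subsection*{Our Results}

We reprove all the hardness theorems of~\cite{Geft}. The following problems are NP-hard.
\begin{itemize}
\item Labeled SR with stacks of depth 2, and 2-colored SR, even when the question is whether one move per item suffices (Theorem~\ref{thm:sr}).
\item PMT and distance-optimal MAPF, labeled or 2-colored, on subdivided stars and on trees of maximum degree 3 (Theorem~\ref{thm:dist}).
\item Makespan-optimal and flowtime-optimal MAPF, labeled or 2-colored, on subdivided stars (Theorems~\ref{thm:make} and~\ref{thm:flow}).
\end{itemize}
For labeled distance and labeled makespan the stars have depth 2. The depth in~\cite{Geft} is 3, and the possibility of stacks of depth 2 is suggested there without proof. For labeled flowtime and for two colors the depth is unbounded, as it is in~\cite{Geft}.

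\paragraph{Where the simplification comes from.}
The proofs in~\cite{Geft} turn a cheap motion on a tree back into a sequence of stack moves. This takes work, since agents can wait between stacks and, under flowtime, the price of a detour depends on when it is made. We extract much less from a motion: only a few agents whose removal makes a certain digraph acyclic. Our stack instances are built so that this is enough. They are also bipartite, so one vertex lies on every agent's route, even in the trees of degree 3. Table~\ref{tab} lists the consequences.

\begin{table}[ht]
\centering\small
\caption{The main steps of the two proofs.}\label{tab}
\smallskip
\begin{tabular}{@{}p{2.9cm}p{5.9cm}p{5.9cm}@{}}
\toprule
Step & Geft~\cite{Geft} & This paper\\
\midrule
Labeled stacks & Vertex items and edge items, depth 3 & A subdivided digraph, depth 2\\[2pt]
2-colored stacks & Phase-by-phase analysis of free capacity & Same instance, two inequalities\\[2pt]
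Maximum degree 3 & Inductive reordering of the motion into uninterrupted traversals & No reordering, same proof as for stars\\[2pt]
Labeled flowtime & Separate reduction with seal, gate, and padding agents, altering every stack & Two extra legs, same proof as for two colors\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Ideas taken from earlier work.}
The route through SR, the two source problems, the star and comb shapes, the distance and makespan thresholds, and the use of padding agents and of last visits to the center for flowtime all come from~\cite{Geft}. The 2-colored instance is Geft's. Our labeled instance arises from his by merging the two stacks of each vertex and discarding the vertex item. Precedence digraphs are a standard tool in motion planning~\cite{Buckley,Coins}, and Gupta and Nau~\cite{GN} used feedback arc sets to prove hardness of blocks-world planning. Our flowtime padding imitates the dummy jobs of scheduling reductions; see, e.g.,~\cite{LRB}. The only results we use without proof are the two classical ones stated at the end of Section~\ref{sec:defs}.

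\section{Problem Definitions and Notation}\label{sec:defs}

We write $\dist(u,v)$ for graph distance. A \emph{subdivided star} consists of a center and disjoint paths, its \emph{legs}, each joined to the center at one end. The \emph{depth} of a vertex is its distance from the center, and the depth of the star is the largest such distance.

\begin{definition}[MAPF and PMT]
Agents have distinct start vertices and distinct target vertices in a graph. In each time step, every agent waits or traverses an edge. Two agents may not occupy one vertex at the same time, nor traverse one edge in opposite directions in the same step. An agent may enter a vertex that another is just leaving. In a \emph{solution}, every agent eventually stays at its target, and the first time from which it does so is its \emph{completion time}. The \emph{makespan} is the maximum of the completion times and the \emph{flowtime} is their sum. The \emph{distance} is the total number of edge traversals. In PMT the graph is a tree, only one agent moves in each step, and the cost is the distance.
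\end{definition}

\begin{definition}[SR]
Items are stored in stacks of a common capacity, or \emph{depth}, $d$. A \emph{move} takes the top item of one stack and puts it on top of another that is not full. The task is to reach a given goal configuration from a given start configuration in as few moves as possible.
\end{definition}

These are the \emph{labeled} problems. In the \emph{2-colored} problems, the agents (items) and the targets (goal positions) are red or blue, and each target must be filled by an agent of its color. We always consider the question of whether the cost can be kept at most a given threshold. Han et al.\ assume that the $N$ items would fit in all but one of the stacks. This holds in our instances, which contain $N$ empty stacks.

We reduce from two NP-complete problems~\cite[GT8 and SP15]{GJ}.
\begin{itemize}
\item \textsc{Feedback Arc Set}: given a digraph $G=(V,E)$ and an integer $\ell$, is there a set of at most $\ell$ arcs that meets every directed cycle? This is NP-complete even if each vertex is incident with at most three arcs. By repeatedly deleting sources and sinks, we may assume that all in-degrees and out-degrees are at most 2. We also assume $E\ne\emptyset$ and $0\le\ell\le|E|$.
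\item \textsc{3-Partition}: given integers $K$ and $a_1,\dots,a_{3m}$ with $K/4<a_i<K/2$ and $\sum_i a_i=mK$, can the $a_i$ be split into $m$ triples of sum $K$? This is NP-complete even if the numbers are written in unary.
\end{itemize}

\section{Hardness of Stack Rearrangement}

An SR instance with $N$ items is \emph{two-sided} if its stacks are divided into \emph{left} stacks, \emph{right} stacks, and $N$ \emph{buffers}, such that the buffers start and end empty, and each item is forced by its label or color to end on the side opposite to the one where it starts.

We attach two notions to such an instance: a very orderly kind of solution, and a weak trace that cheap solutions will leave.

\begin{definition}[Plans and witnesses]
An \emph{$\ell$-plan} is a solution in which at most $\ell$ items move exactly twice, each by way of a buffer of its own, and all other items move exactly once.

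An \emph{assignment} is a bijection from items to goal positions that respects labels or colors. Its \emph{transfer digraph} has the stacks as vertices and one arc for each item, from the stack where it starts to the stack where it ends. An \emph{$\ell$-witness} is an assignment together with at most $\ell$ items whose arcs meet every directed cycle of the transfer digraph.
\end{definition}

In a plan, an item that enters a left or right stack stays there, while all the initial items of that stack have to leave. Hence:
\begin{equation}\label{eq:order}
\parbox{0.86\linewidth}{In a plan, each left or right stack first loses its initial items, from the top down, and only then receives its final items, from the bottom up.}
\end{equation}

\begin{observation}\label{obs}
Fix an assignment. Suppose that all but at most $\ell$ of the items $x$ are given a time $t(x)$, and that, among these, $t(y)<t(x)$ whenever $y$ starts in the stack where $x$ ends. Then there is an $\ell$-witness.
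\end{observation}
\begin{proof}
Times strictly decrease along a directed walk of timed items, so these items form no cycle.
\end{proof}

\begin{lemma}\label{lem:base}
An instance of either source problem can be turned in polynomial time into a two-sided instance $I$ and an integer $0\le\ell\le N$ such that
\[
\text{$I$ has an $\ell$-witness}\ \Longrightarrow\ \text{the answer is yes}\ \Longrightarrow\ \text{$I$ has an $\ell$-plan}.
\]
Moreover, \textup{(i)} for \textsc{Feedback Arc Set}, $I$ is labeled and has depth $2$; and \textup{(ii)} for \textsc{3-Partition}, $I$ is 2-colored and $\ell=0$.
\end{lemma}

\begin{proof}
In both constructions we describe only the left and right stacks; the $N$ buffers are then added.

\medskip\noindent\textbf{(i) Construction.}
Keep the given $\ell$. Take a left stack for each vertex of $G$ and a right stack for each arc. For each arc $e=(u,v)$, create an item $x_e$ that goes from stack $u$ to stack $e$, and an item $y_e$ that goes from stack $e$ to stack $v$. Order the items within each stack arbitrarily, at the start and at the goal. Depth 2 suffices by the degree bound.

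\smallskip\noindent\textbf{Correctness.}
The transfer digraph is $G$ with every arc subdivided, plus the isolated buffers. So an $\ell$-witness gives a feedback arc set of size at most $\ell$.

Now let $F$ be such a set. Order the vertices so that every arc outside $F$ has its head before its tail, and treat each vertex $v$ in turn. First empty stack $v$: an item $x_e$ goes to its own buffer if $e\in F$, and to stack $e$ otherwise. In the latter case the head of $e$ has been treated, so $y_e$ has already left. Then fill stack $v$ from the bottom up with its items $y_e$, each of which is still alone in its stack. After the last vertex, move the buffered items to their goals. This is an $\ell$-plan.

\medskip\noindent\textbf{(ii) Construction.}
The depth is $K$. The left stacks are $A_1,\dots,A_{3m}$, where $A_i$ starts with $a_i$ red items and ends with $a_i$ blue ones. The right stacks are $Q_0,\dots,Q_m$. Each of them starts with $K$ blue items and ends with $K$ red ones, except that $Q_0$ starts empty and $Q_m$ ends empty.

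\smallskip\noindent\textbf{Correctness.}
Given a $0$-witness, order the stacks so that each item ends in an earlier stack than it starts in. The stacks $Q_1,\dots,Q_{m-1}$ are identical, so we may assume that they appear in this order. For $1\le j<m$, let $X_j$ be the set of indices $i$ for which $A_i$ precedes $Q_j$. The $jK$ blue items of $Q_1,\dots,Q_j$ end in stacks $A_i$ with $i\in X_j$. The red items of those stacks end in $Q_0,\dots,Q_{j-1}$. These two facts give
\[
jK\ \le\ \sum_{i\in X_j}a_i\ \le\ jK .
\]
Put $X_0=\emptyset$ and $X_m=\{1,\dots,3m\}$. The sets $X_j$ are nested, so the $m$ differences $X_j\setminus X_{j-1}$ partition the numbers into groups of sum $K$. Each group is a triple because $K/4<a_i<K/2$.

Now let a 3-partition be given. For $j=1,\dots,m$, move the $K$ red items of the $j$th triple of stacks to $Q_{j-1}$, which is empty by then, and refill these three stacks from $Q_j$. This is a $0$-plan.
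\end{proof}

From here on, $(I,\ell)$ is a pair produced by either part of Lemma~\ref{lem:base}, and $R=N+\ell$. To prove a problem NP-hard, in its labeled and 2-colored versions at once, it suffices to construct an instance and a threshold for which
\begin{equation}\label{eq:scheme}
\text{$I$ has an $\ell$-plan}\ \Longrightarrow\ \text{the threshold can be met}\ \Longrightarrow\ \text{$I$ has an $\ell$-witness}.
\end{equation}

\begin{theorem}\label{thm:sr}
Labeled SR is NP-hard for stacks of depth $2$. For 2-colored SR, it is NP-hard to decide whether some solution moves each item at most once.
\end{theorem}
\begin{proof}
Take $I$ itself with threshold $R$, which an $\ell$-plan meets. Conversely, consider a solution with at most $R$ moves. Every item has to move, so all but at most $\ell$ move exactly once. For these, let $t(x)$ be the time of the move. If $y$ starts where $x$ ends, then $t(y)<t(x)$, since otherwise $x$ would cover $y$ forever. Observation~\ref{obs} gives an $\ell$-witness. In the 2-colored case $R=N$, so the threshold allows exactly one move per item.
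\end{proof}

No argument in this paper uses the fact that stacks of depth 2 cannot hold more. Wherever depth 2 is claimed, any fixed depth $d\ge2$ therefore works as well.

\section{Hardness of distance-optimal motion}

Replace each stack of $I$, buffers included, by a \emph{leg}: a path with $d$ vertices, where $d$ is the depth of the stacks. The items become agents. The $h$th position from the top of a stack, in the start or the goal configuration, becomes the $h$th vertex of its leg. We attach the legs by their first vertices in one of two ways.
\begin{itemize}
\item In the \emph{star}, all legs are attached to one new vertex $c$.
\item In the \emph{comb}, the legs are attached to every second vertex of a new path: first the left stacks, then the buffers, then the right stacks. Here $c$ is the attachment vertex of the first buffer. The comb has maximum degree 3 and is an induced subgraph of the square grid.
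\end{itemize}
In both trees, every path from a left leg to a right leg passes through the attachment vertex of every buffer. In particular, every agent must visit $c$.

For a stack $\sigma$, let $P_\sigma$ be the path from $c$ to the far end of the leg of $\sigma$. Consider an agent that starts in $\sigma$ and ends in $\sigma'$. We call it \emph{direct} if it stays on $P_\sigma$ until its first visit to $c$, and on $P_{\sigma'}$ from then on.

\begin{lemma}[No passing]\label{lem:pass}
Suppose that the agents of $I$ reach their targets without conflicts in the star or the comb, possibly enlarged by further legs. If at most $\ell$ of them are not direct, then $I$ has an $\ell$-witness.
\end{lemma}
\begin{proof}
The final positions define an assignment. For a direct agent $x$, let $t(x)$ be the time of its first visit to $c$; these times are distinct. Let $x$ and $y$ be direct agents such that $x$ ends in the stack $\sigma$ where $y$ starts, and suppose that $t(x)<t(y)$. From time $t(x)$ to time $t(y)$, both agents are on $P_\sigma$. At the first of these times $x$ is at the endpoint $c$, and at the second $y$ is. So they exchange their order on a path, which is impossible without sharing a vertex or swapping along an edge. Thus $t(y)<t(x)$, and Observation~\ref{obs} applies.
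\end{proof}

\begin{theorem}\label{thm:dist}
PMT and distance-optimal MAPF, labeled or 2-colored, are NP-hard on subdivided stars and on trees of maximum degree $3$. In the labeled case, stars of depth $2$ suffice.
\end{theorem}
\begin{proof}
Use either tree, and let $L$ be the sum of $\dist(c,v)$ over all start vertices $v$ plus the same sum over all targets. Under every assignment, the agents' shortest paths pass through $c$ and have total length $L$. We verify~\eqref{eq:scheme} for the threshold $L+2\ell$.

Given an $\ell$-plan, perform its moves one after another. In each, one agent walks to its target or to the first vertex of its buffer. Between walks all agents are in legs, so by~\eqref{eq:order} no walk is obstructed. Each buffer is attached to the agent's shortest path, so a stop there costs two extra steps. This is a PMT solution, and hence a MAPF solution, of distance at most $L+2\ell$.

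Conversely, take a MAPF solution of distance at most $L+2\ell$. In a tree, any walk other than the shortest path between its ends is longer by at least 2. So all but at most $\ell$ agents follow their shortest paths. These agents are direct, and Lemma~\ref{lem:pass} applies.
\end{proof}

\section{Hardness of time-optimal objectives}

We now work on the star. Both objectives come down to a deadline for the use of its center. For an agent $x$ in a solution, let $s(x)$ be the last time at which it is at $c$, and let $h(x)$ be the depth of the target where it ends. Its completion time is at least $s(x)+h(x)$.

\begin{lemma}\label{lem:deadline}
\textup{(i)} If $I$ has an $\ell$-plan, then there is a solution on the star in which every agent $x$ has completion time exactly $s(x)+h(x)$, and $s(x)+h(x)\le R+1$.

\textup{(ii)} Suppose that the agents of $I$ reach their targets without conflicts in the star, possibly enlarged by further legs, and that $s(x)\le R$ for each of them. Then $I$ has an $\ell$-witness.
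\end{lemma}
\begin{proof}
(i) Number the moves of the plan from 1; there are at most $R$. Consider an item with start depth $g$ and target depth $h$, whose first and last moves have numbers $j\le j'$. By~\eqref{eq:order}, the $g-1$ items initially above it move earlier, and the $h-1$ items finally above it arrive later. Thus $j\ge g$ and $j'+h\le R+1$. At time $t$, place the agent
\[
\begin{array}{ll}
\text{at depth $\min(g,\,j-t)$ in its start leg} & \text{if } t\le j,\\
\text{at depth $1$ in its buffer} & \text{if } j<t<j',\\
\text{at depth $\min(h,\,t-j')$ in its final leg} & \text{if } t\ge j',
\end{array}
\]
where depth 0 means $c$. The agent begins at its start vertex, is last at $c$ at time $j'$, and completes at time $j'+h$.

It remains to exclude conflicts. At time $t$, only the agent of move $t$ is at $c$, and no buffer is shared. Of two agents leaving the same leg, the one with smaller $g$ has smaller $j$, so it stays strictly ahead. Of two agents entering the same leg, the one with larger $h$ has smaller $j'$, so it stays strictly ahead. Finally, by~\eqref{eq:order}, all agents leaving a leg have reached $c$ before any agent sets out from $c$ into it.

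(ii) The center is empty at time 0, so the $N$ agents share the $N+\ell$ times $1,\dots,R$ at $c$. Each needs at least one, so all but at most $\ell$ are at $c$ at exactly one time. On a star such an agent is direct, and Lemma~\ref{lem:pass} applies.
\end{proof}

\begin{theorem}\label{thm:make}
Makespan-optimal MAPF, labeled or 2-colored, is NP-hard on subdivided stars. In the labeled case, stars of depth $2$ suffice.
\end{theorem}
\begin{proof}
Take the threshold $R+1$. An $\ell$-plan meets it by Lemma~\ref{lem:deadline}(i). A solution that meets it has $s(x)\le R$ for all $x$, since $h(x)\ge1$, so Lemma~\ref{lem:deadline}(ii) gives an $\ell$-witness.
\end{proof}

For flowtime we enforce the same deadline with a train of agents that arrives at the center just after time $R$. A late agent must either hold up the train or wait for it to pass.

\begin{theorem}\label{thm:flow}
Flowtime-optimal MAPF, labeled or 2-colored, is NP-hard on subdivided stars.
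\end{theorem}
\begin{proof}
Let $k=\ell N$. If $k>0$, add to the star two legs, with $R+k$ and $k$ vertices, and labeled \emph{train} agents $q_1,\dots,q_k$. Agent $q_i$ starts at depth $R+i$ in the first new leg, and its target is at depth $k+1-i$ in the second. In the 2-colored case $\ell=0$, so nothing is added. Let $\Delta$ be the sum of the depths of all $N+k$ targets. The threshold is $\Delta+B$, where
\[
B=\sum_{i=1}^{N+k}(\ell+i).
\]

Given an $\ell$-plan, move the agents of $I$ as in Lemma~\ref{lem:deadline}(i), and let the train go to its targets without stopping. The agents of $I$ use $c$ only up to time $R$, and $q_i$ is there at time $R+i$, so there is no conflict. The flowtime is $\Delta+\sum_x s(x)$. The $N+k$ values $s(x)$ are distinct and at most $R+k=\ell+N+k$, so their sum is at most $B$.

Conversely, consider a solution of flowtime at most $\Delta+B$. The values $s(x)$ are distinct positive integers with sum at most $B$. The $k$ train agents have $s(x)>R$ because of their start depths. If an agent of $I$ also had $s(x)>R$, then
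\[
\sum_x s(x)\ \ge\ \sum_{i=1}^{N-1} i\ +\sum_{i=N+1}^{N+k+1}(\ell+i)\ =\ B-\ell(N-1)+(k+1)\ =\ B+\ell+1,
\]
a contradiction. So $s(x)\le R$ for all agents of $I$, and Lemma~\ref{lem:deadline}(ii) gives an $\ell$-witness.
\end{proof}

\section{Conclusion}

Once every agent has to cross a common vertex, a cheap solution under any of the three objectives leaves few agents that are not direct, and the direct agents form an acyclic digraph. Together with two small stack constructions, this yields all the hardness results of~\cite{Geft}.

The proof does not reach two natural strengthenings. Our labeled flowtime instances have two long legs; is the problem still hard on subdivided stars of bounded depth? Our schedule for the time objectives relies on all legs meeting at one vertex; can an argument of similar length handle makespan and flowtime on trees of maximum degree 3?

\end{document}
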